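# On the decidability boundary and complexity of verifying scripts with embedded SQL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Itzhaky et al. proved that validity of Hoare triples over finite databases is decidable for loop-free scripts with embedded join-free SQL. Their theorem allows at most two columns per table, and two specification variables, to range over an unbounded domain. We determine how far the restriction on tables can be lifted when columns have sorts. We admit tables of any arity, guarded quantification over their rows, and equality and counting between designated *linked* sorts. Verification is decidable if and only if no permitted table with three or more unbounded columns has two columns of linked sorts. In the decidable case the problem is in co-4NEXPTIME. It is in co-3NEXPTIME without counting, and in co-2NEXPTIME when all tables have at most two unbounded columns. All three bounds are attained. In particular, the original problem is co-2NEXPTIME-complete.

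## 1 Introduction

A web service typically keeps its state in a relational database and changes it through short scripts containing SQL. Such a script is correct if it meets its contract on every finite database. Itzhaky et al. [10] isolated a setting in which this can be decided. It consists of an SQL fragment SmpSQL, a loop-free script language SmpSL, and the specification logic $\mathrm{FO}^2_{\mathrm{BD}}$, which is two-variable logic with additional variables over fixed finite domains. Their main theorem states that validity of the resulting Hoare triples is decidable.

That theorem requires every table to have at most two columns over the unbounded domain. The requirement already affects the running example of [10], where the set of confirmation codes must be given a fixed size by hand. The logic also cannot say that one unbounded column determines another, and the theorem gives no complexity bound.

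This paper addresses these three points. Our starting point is that the columns of a table usually hold different kinds of values, such as users, newsletters and codes. We therefore work with several unbounded sorts. We call two sorts *linked* if specifications may count the elements of one that are related to an element of the other. Two variables may be compared for equality when their sort is linked to itself. A table is *wide* if it has at least three unbounded columns.

**Main contributions**

1. We prove that verification is decidable whenever no wide table has two columns of linked sorts. This covers all triples of [10]. It adds tables of any arity, inclusion dependencies between them, and keys and multiplicity bounds on binary tables over linked sorts.
2. We prove that the condition is exact. Permitting any table shape that violates it makes verification undecidable, even with one wide table, SmpSQL queries and two-variable specifications.
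3. We prove the upper bounds co-4NEXPTIME in general, co-3NEXPTIME without counting, and co-2NEXPTIME without wide tables. Each is tight for a suitable fixed choice of sorts and shapes. The last is tight for the problem of [10].

## 2 Running Example

The newsletter service of [10] uses a table $\mathit{NS}(\mathit{nwl},\mathit{user},\mathit{subscribed},\mathit{code})$ whose third column is Boolean. We give its other columns three unbounded sorts Nwl, User and Code. We also add a sort Host and a table $\mathit{Serves}(\mathit{host},\mathit{nwl})$. We link every sort to itself, and Host to Nwl.

An invariant can now say that a newsletter has at most one host, that a host serves at most 100 newsletters, and that every newsletter in $\mathit{NS}$ has a host:

$$\forall n\,\exists^{\le1}h\ \mathit{Serves}(h,n),\qquad \forall h\,\exists^{\le100}n\ \mathit{Serves}(h,n),$$
$$\forall s\,\forall n,u,c\ \big(\mathit{NS}(n,u,s,c)\to\exists h\ \mathit{Serves}(h,n)\big).$$

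No two columns of $\mathit{NS}$ have linked sorts. Our theorem therefore decides contracts with this invariant for all finite sets of codes at once. If we also link User to Nwl, in order to express quotas per user, the class of admissible triples becomes undecidable.

The statement that $(\mathit{nwl},\mathit{user})$ is a key of the wide table $\mathit{NS}$ is outside our logic. Its instance at two ghost constants $n_0,u_0$ is inside:

$$\mathit{Key}\ :=\ \forall s,s'\,\forall c,c'\ \big(\mathit{NS}(n_0,u_0,s,c)\wedge \mathit{NS}(n_0,u_0,s',c')\to s=s'\wedge c=c'\big).$$

Since $n_0$ and $u_0$ are arbitrary, validity of $\{\mathit{Key}\}\,P\,\{\mathit{Key}\}$ implies that $P$ preserves the key.

## 3 Verification of SmpSL⁺ Programs

### 3.1 Data model

A **profile** $\Sigma=(\mathcal S,\sim,\mathcal W)$ consists of a finite non-empty set $\mathcal S$ of unbounded sorts, a symmetric relation $\sim$ on $\mathcal S$, and a finite set $\mathcal W$ of multisets over $\mathcal S$, each of size at least three. Sorts $A$ and $B$ are **linked** if $A\sim B$. The profile is **separated** if no multiset in $\mathcal W$ has two different positions whose sorts are linked.

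A **schema** over $\Sigma$ lists finitely many bounded domains, tables and constants. A bounded domain is an explicitly given non-empty finite set, whose elements may be used as terms. Each column and each constant has an unbounded sort or a bounded domain.

The **shape** of a table is the multiset of the sorts of its unbounded columns. The table is **narrow** if its shape has size at most two, and **wide** otherwise. Narrow tables are unrestricted. The shape of a wide table must belong to $\mathcal W$.

A **state** interprets the unbounded sorts by disjoint non-empty finite sets, the tables by sets of rows, and the constants by elements. Constants serve as program variables and may have equal values.

### 3.2 The specification logic $\mathrm{TC}_{\mathrm{BD}}$

The atoms of $\mathrm{TC}_{\mathrm{BD}}(\Sigma)$ are table atoms and equalities between terms of the same sort. An equality between two different variables of an unbounded sort $A$ requires $A\sim A$. Formulas are closed under Boolean connectives and quantification over bounded domains. Unbounded variables are quantified by three rules.

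- **Pair rule.** $\exists y\,\varphi$, if $\varphi$ has at most one free unbounded variable besides $y$.
- **Guard rule.** $\exists\bar y\,(G\wedge\varphi)$, if the table atom $G$ contains $\bar y$ and all free unbounded variables of $\varphi$.
- **Counting rule.** $\exists^{\ge k}y\,\varphi$, with $k$ in binary, if $\varphi$ has at most one free unbounded variable besides $y$, and the sort of that variable, if present, is linked to the sort of $y$.

The quantifiers $\forall$, $\exists^{\le k}$ and $\exists^{=k}$ are abbreviations. The first two rules are those of the triguarded fragment [11]. A formula is **counting-free** if it does not use the third.

### 3.3 The script language SmpSL⁺

A **query** has the form $\{\bar t\mid G\wedge\varphi\}$. Here $\bar t$ is a tuple of terms, $\varphi\in\mathrm{TC}_{\mathrm{BD}}(\Sigma)$, and $G$ is a table atom containing all variables free in $\bar t$ or $\varphi$. If there are none, $G$ may be *true*. An unbounded variable may be repeated in $\bar t$ only if its sort is linked to itself.

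Programs are built by sequencing and by branching on sentences of the logic from three commands:

- $R=q_1\cup\dots\cup q_m$ assigns a union of queries to a table.
- $\bar d=\mathtt{CHOOSE}\ R$ assigns an arbitrary row of $R$ to the constants $\bar d$. It does nothing if $R$ is empty.
- $\mathtt{exit}$ ends the execution.

The setting of [10] has one sort, linked to itself, and $\mathcal W=\emptyset$. Our logic then contains $\mathrm{FO}^2_{\mathrm{BD}}$.

Whenever all sorts are linked to themselves, our language contains SmpSL, also over wide tables. Indeed, a SmpSQL condition is a Boolean combination of comparisons with constants and tests `IN (SELECT … FROM S WHERE …)`. Such a test is an instance of the guard rule with guard $S$ (compare [13]). A `SELECT` is a single query. `INSERT`, `DELETE` and `UPDATE` assign to $R$, respectively,

$$\{\bar v\mid R(\bar v)\}\cup\{\bar p\mid \mathit{true}\},\qquad \{\bar v\mid R(\bar v)\wedge\neg\varphi\},$$
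$$\{\bar v\mid R(\bar v)\wedge\neg\varphi\}\cup\{\bar v[p/v_j]\mid R(\bar v)\wedge\varphi\}.$$

### 3.4 Hoare verification and the main theorem

A triple $\{\varphi_{\rm pre}\}P\{\varphi_{\rm post}\}$ is **valid** if every execution of $P$ from a state satisfying $\varphi_{\rm pre}$ ends in a state satisfying $\varphi_{\rm post}$. The input of the problem $\mathrm{Valid}(\Sigma)$ is a schema over $\Sigma$ and a triple consisting of a SmpSL⁺ program and two $\mathrm{TC}_{\mathrm{BD}}(\Sigma)$ sentences. The question is whether the triple is valid.

**Theorem 1.** *$\mathrm{Valid}(\Sigma)$ is decidable if and only if $\Sigma$ is separated. More precisely:*

**(a)** *For separated $\Sigma$ the problem is in co-4NEXPTIME. It is in co-3NEXPTIME for counting-free triples, and in co-2NEXPTIME for schemas without wide tables. These bounds also hold when $\Sigma$ is part of the input.*

**(b)** *There is a fixed separated profile for which the three problems in (a) are complete for their classes. The co-2NEXPTIME lower bound holds already for the triples of [10].*

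**(c)** *If $\Sigma$ is not separated, the problem is undecidable. This holds even when there is one wide table, the program is a sequence of SmpSQL `SELECT` assignments, and the specifications are two-variable sentences over narrow tables. If some shape in $\mathcal W$ repeats a sort linked to itself, no counting is needed.*

Taking $\sim$ to be the identity gives the boundary for the languages of [10].

**Corollary 2.** *Consider SmpSL programs and $\mathrm{FO}^2_{\mathrm{BD}}$ specifications over several unbounded sorts, with all narrow tables and a finite set $\mathcal W$ of wide shapes permitted. Validity is decidable if and only if no shape in $\mathcal W$ repeats a sort.*

Sections 4, 5 and 6 prove parts (a), (b) and (c). We begin with the verification condition. Weakest preconditions can grow exponentially, so we name the intermediate states instead, as in [5].

**Lemma 3.** *From a triple one can compute in polynomial time a $\mathrm{TC}_{\mathrm{BD}}(\Sigma)$ sentence that has a finite model if and only if the triple is invalid.*

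*Proof.* The control-flow graph is acyclic. Give it one final point, to which every `exit` leads. For each point $i$, take a copy $R^i,c^i$ of every table and constant, and a nullary symbol $\mathit{At}_i$. For each edge $i\to j$ we define a sentence $\mathit{Step}_{ij}$ relating the two copies.

An unchanged table is described by two guarded inclusions, and an unchanged constant by $c^i=c^j$. A branch contributes its condition or the negation of it. A `CHOOSE` contributes
$$R^i(\bar d^{\,j})\vee\big(\neg\exists\bar v\,R^i(\bar v)\wedge\bar d^{\,j}=\bar d^{\,i}\big).$$

An assignment to $R$ contributes $\forall\bar x\,(G^i\wedge\varphi^i\to R^j(\bar t^{\,i}))$ for each of its queries $q$. It also contributes $\forall\bar y\,(R^j(\bar y)\to\bigvee_q\psi_q(\bar y))$. To obtain $\psi_q$, rename each variable of $\bar t$ to $y_l$, where $l$ is its first position in $\bar t$. Quantify the other variables of $G^i\wedge\varphi^i$ existentially, and conjoin $y_l=t_l^i$ for the remaining positions $l$. All these formulas belong to the logic.

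The required sentence is the conjunction of $\mathit{At}_{\rm start}$, $\varphi_{\rm pre}^{\rm start}$, $\neg\varphi_{\rm post}^{\rm final}$ and, for each non-final point $i$,
$$\mathit{At}_i\to\bigvee_{i\to j}(\mathit{At}_j\wedge\mathit{Step}_{ij}).$$
In a model, following these implications from the start gives a violating execution. Conversely, a violating execution gives a model in which exactly the visited points are marked. ∎

## 4 $\mathrm{TC}_{\mathrm{BD}}$ Reasoning

Throughout this section $\Sigma$ is separated. We write $\mathrm C^2$ for two-variable logic with equality and counting, over unary and binary relation symbols. We use two published results.

**Fact A** (Pratt-Hartmann [14]). *Finite satisfiability of $\mathrm C^2$, with numbers in binary, is in NEXPTIME.*

**Fact B** (Steinitz lemma [8]). *A finite family of vectors in $\mathbb R^d$ of norm at most $D$ and with sum zero can be ordered so that all partial sums have norm at most $dD$. This holds for every norm.*

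We split the verification condition into a $\mathrm C^2$ part and an equality-free part that share only unary symbols. The **colour** of an element is the set of unary symbols it satisfies. We then show that large colours can be enlarged in the first part and bounded in the second.

### 4.1 Splitting the sentence

Call a sentence **simple** if it is equality-free and is a conjunction of sentences
$$\forall\bar x\,(G\to\exists\bar y\,\psi).\tag{1}$$
Here $\psi$ is quantifier-free, and either $G$ is an atom containing all of $\bar x$, or $G$ is *true* and $|\bar x|\le2$. The tuples may be empty, and constants may occur.

**Lemma 4.** *Let $\theta\in\mathrm{TC}_{\mathrm{BD}}(\Sigma)$ be a sentence without bounded domains. In nondeterministic polynomial time one can compute one-sorted sentences $\alpha,\beta$ such that $\theta$ has a finite model if and only if $\alpha\wedge\beta$ has one for some outcome. Moreover:*

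1. *$\alpha$ is a constant-free $\mathrm C^2$ sentence, and is in $\mathrm{FO}^2$ if $\theta$ is counting-free;*
2. *$\beta$ is simple and shares only unary symbols with $\alpha$;*
3. *each constant $c$ has a unary symbol $U_c$ with $\alpha\models\exists^{=1}x\,U_c(x)$ and $\beta\models U_c(c)$.*

*Proof.* Working from the inside out, replace each quantified subformula by a fresh atom $P(\bar x)$ in its free variables, and add the defining equivalence as a conjunct. The remaining quantifier-free sentence is one more conjunct.

Put a conjunct into $\alpha$ if it has at most one variable, or exactly two variables whose sorts are linked. This includes all conjuncts arising from the counting rule. Put the others into $\beta$. No two variables of a conjunct of $\beta$ have linked sorts: if there are three or more, they occupy different columns of a wide guard, and $\Sigma$ is separated.

Call a relation symbol *plain* if it has at least two columns and no two of them have linked sorts. Equality is not plain. All wide symbols are plain, including the fresh ones, whose variables come from a wide guard.

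By the definition of the two parts, a plain atom in $\alpha$ contains at most one variable, and so does a non-plain atom in $\beta$. Replace each such atom by a fresh unary or nullary atom. Put its defining equivalence into $\beta$ if the original atom is plain, and into $\alpha$ otherwise. Guess the values of all nullary symbols and substitute them. Now plain symbols occur only in $\beta$, while equality and the other binary symbols occur only in $\alpha$.

Represent the sorts by unary symbols and relativize the quantifiers. Add to $\alpha$ that the sorts partition the universe into non-empty sets. For each constant $c$, add $U_c(c)$ to $\beta$, and add to $\alpha$ the $\mathrm{FO}^2$ statement that $U_c$ is a singleton of the sort of $c$. In $\alpha$, repeatedly replace an atom $\gamma(c)$ by $\exists y\,(U_c(y)\wedge\gamma(y))$, with $y$ not occurring in the atom. Two variables suffice, because these atoms are at most binary.

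Finally, split each equivalence in $\beta$ into two implications. For the guard rule these are $\forall\bar x\,(P(\bar x)\to\exists\bar y\,(G\wedge\varphi))$ and $\forall\bar x\bar y\,(G\to(\varphi\to P(\bar x)))$. The other equivalences have at most two variables. All the implications take the form (1), with the sort conditions placed in $\psi$. ∎

### 4.2 Enlarging models of the counting part

**Lemma 5.** *Let $\alpha$ be a constant-free $\mathrm C^2$ sentence, and let $n$ bound its length and the size of the vocabulary. There is an explicit number $1\le M\le2^{2^{O(n)}}$ with the following property. For every finite $\mathfrak A\models\alpha$ and every $\ell$, there is a finite extension $\mathfrak A'\models\alpha$ with no new colours, in which every colour with more than $M$ elements in $\mathfrak A$ has at least $\ell$ elements. If $\alpha\in\mathrm{FO}^2$, one can take $M=2^{O(n)}$.*

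*Proof.* Write all quantifiers as $\exists^{\ge k}$. Name the quantified subformulas from the inside out, and expand $\mathfrak A$ accordingly. It suffices to find an extension that preserves the definitions
$$\forall x\,\big(U_i(x)\leftrightarrow\exists^{\ge k_i}y\,\chi_i(x,y)\big),\tag{2}$$
in which each $\chi_i$ is quantifier-free.

The *1-type* of an element is its complete quantifier-free description. The *2-type* $\mathrm{tp}(a,b)$ of two distinct elements is defined likewise and includes both 1-types. Write $\tau^{-1}$ for the reverse of a 2-type $\tau$. Let $d=2^{O(n)}$ be the number of 2-types, and let $D=\sum_ik_i\le2^{O(n)}$.

*The $\mathrm{FO}^2$ case.* Here all $k_i=1$, and we take $M=d$. A colour with more than $d$ elements contains distinct elements $a,a^*$ of the same 1-type. Add a copy $a'$ of $a$, with $\mathrm{tp}(a',b)=\mathrm{tp}(a,b)$ for $b\ne a$ and $\mathrm{tp}(a',a)=\mathrm{tp}(a,a^*)$. The copy has all the witnesses that $a$ has, and no new type appears. Hence (2) is preserved, and we can repeat the step.

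*Witness sets.* In the general case, for each $a$ and $i$ choose $k_i$ elements satisfying $\chi_i(a,\cdot)$ if $U_i(a)$ holds, and all such elements otherwise. Let $W(a)$ be the set of chosen elements other than $a$. Then $|W(a)|\le D$.

Call a 2-type *quiet* if it satisfies $\chi_i(x,y)\to U_i(x)$ for all $i$. If $b\notin W(a)\cup\{a\}$, then $\mathrm{tp}(a,b)$ is quiet. Consider an element $a'$ of an extension that has the 1-type of $a$. It satisfies (2) provided that:

> $(*)$ there is an injection $j$ from $W(a)$ to the elements other than $a'$ such that $\mathrm{tp}(a',j(b))=\mathrm{tp}(a,b)$ for all $b\in W(a)$, and $\mathrm{tp}(a',e)$ is quiet for every remaining $e\neq a'$.

*Fillers.* Call an element *rare* if its 1-type is realized at most $2D+1$ times. Take two non-rare 1-types, possibly equal, and $s=2D+2$ realizations of each. Of the $s^2$ resulting pairs $(a,b)$, at most $s(2D+1)<s^2$ have $a=b$, $a\in W(b)$ or $b\in W(a)$. So the two 1-types are joined by a 2-type that is quiet in both directions. We call it a *filler*.

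Let $Z$ consist of the rare elements and the members of their witness sets. Then $|Z|\le d(2D+1)(D+1)$.

*A balanced set.* A *stub* of $a$ is a pair $(a,b)$ with $b\in W(a)$ and $a\in W(b)$. Its label is $\mathrm{tp}(a,b)$. Define $\delta(a)\in\mathbb Z^d$ by letting $\delta(a)_\tau$ be the number of stubs of $a$ labelled $\tau$ minus the number labelled $\tau^{-1}$. These vectors have maximum norm at most $D$, and their sum over $\mathfrak A$ is zero.

Partition the universe into minimal non-empty sets with sum zero. Order each block as in Fact B. By minimality its non-empty partial sums are distinct, so the block has at most $(2dD+1)^d$ elements. Let $Y$ be the union of the blocks disjoint from $Z$. At most
$$M:=d(2D+1)(D+1)(2dD+1)^d$$
elements lie outside $Y$. Since $\sum_{a\in Y}\delta(a)=0$, there is a permutation $\sigma$ of the stubs of elements of $Y$ that reverses labels.

*The extension.* Choose $L\ge\max(\ell,1)$ large enough to number these stubs by distinct residues modulo $L$. Add the elements $Y\times\{0,1\}\times\mathbb Z_L$, giving $(a,\epsilon,t)$ the 1-type of $a$. Assign the new 2-types as follows.

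1. Suppose stub number $h$ belongs to $a$ and has label $\tau$, and its image under $\sigma$ belongs to $a^*$. For every $t$, give the pair $((a,0,t),(a^*,1,t+h))$ the type $\tau$. This respects the 1-types. Different stubs give different pairs, because their offsets $h$ differ.
2. Let $a'$ be a copy of $a$, and let $b\ne a$ be an old element with $a\notin W(b)$. Put $\mathrm{tp}(a',b)=\mathrm{tp}(a,b)$.
3. Give all remaining new pairs fillers. This is possible because $Y\cap Z=\emptyset$: neither an element $a\in Y$ nor an element $b$ with $a\in W(b)$ is rare.

An old element keeps its witnesses, and all its new 2-types are quiet. Now let $a'$ be a copy of $a$. Step 1 gives it exactly one new neighbour for each stub of $a$, with the correct type. Step 2 connects it correctly to the other members of $W(a)$. All its remaining 2-types are quiet. So $(*)$ holds everywhere.

A colour with more than $M$ elements meets $Y$, and therefore gains at least $\ell$ elements. ∎

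### 4.3 Small models of the simple part

The next proof is the random construction of Gurevich and Shelah [9], as developed for guarded logics by Fiuk [4]. We include it because we need the dependence of the bound on a set of elements that must be kept.

**Lemma 6.** *Let $\beta$ be simple, and let $n\ge2$ bound its length and the size of the vocabulary. Let $\mathfrak B\models\beta$, and let $K$ be a finite set of elements containing the constants. Then $\beta$ has a model of size at most $2^{(|K|+n)^{O(n)}}$ that contains $K$ with its colours unchanged, and realizes outside $K$ exactly the colours that $\mathfrak B$ realizes outside $K$.*

*Proof.* We may assume that $\mathfrak B$ has an element outside $K$. Let $s$ be a set of new points. Map $s$, not necessarily injectively, to elements of $\mathfrak B$ outside $K$, and extend the map by the identity on $K$. Pulling back the relations gives a structure on $K\cup s$, which we call a *pattern* on $s$. The map preserves and reflects quantifier-free formulas without equality. A restriction of a pattern is a pattern.

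For $|s|\le n$ there are at most $T=2^{n(|K|+n)^n}$ patterns on $s$. Put $q=T^{2^n}$ and take a set $X$ of $q^4$ new points. Each non-empty $s\subseteq X$ of size at most $n$ draws a pattern, uniformly and independently.

We define a structure on $K\cup X$. The *support* of a tuple is the set of its entries in $X$. Atoms with empty support are as in $\mathfrak B$. We treat the other supports $s$ in order of size.

- If the pattern drawn by $s$ agrees with all atoms whose support is a proper subset of $s$, adopt it. This always happens when $|s|=1$.
- Otherwise, if $|s|=2$, adopt by a fixed rule a pattern extending the two singleton patterns. One exists, by combining their maps.
- Otherwise, make all atoms with support $s$ false.

Thus $K\cup s$ carries a pattern whenever $|s|\le2$ or $s$ supports a true atom.

Fix a conjunct (1) and a tuple $\bar a$ for $\bar x$, with support $s$. Condition on the draws of the subsets of $s$, and suppose that $G(\bar a)$ holds. Then $K\cup s$ carries a pattern, and the image of $\bar a$ has witnesses $\bar b$ in $\mathfrak B$. If all entries of $\bar b$ lie in $K$, they are also witnesses for $\bar a$. This includes the case of empty $\bar y$.

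Otherwise, let $s'\subseteq X\setminus s$ have one point for each entry of $\bar b$ outside $K$. Extending the map to $s'$ gives a pattern on $s\cup s'$ that contains witnesses for $\bar a$. With probability at least $1/q$, every subset of $s\cup s'$ that meets $s'$ draws the restriction of this pattern. In that event all these draws are adopted, by induction on size.

There are at least $q^4/n-2\ge q^3$ disjoint choices of $s'$, and their events are independent. Hence $\bar a$ lacks witnesses with probability at most $e^{-q^2}$.

There are at most $n(2q^4)^n\le q^{6n}$ choices of conjunct and tuple. The probability that some singleton pattern is never drawn is at most $Te^{-q^4/T}\le qe^{-q^2}$. Since $q\ge7n$, the total failure probability is at most $q^{7n}e^{-q^2}<1$. A successful outcome is the required model. ∎

### 4.4 The decision procedure

*Proof of Theorem 1(a).* We test the sentence of Lemma 3 for finite satisfiability. First we eliminate the bounded domains, as in [10]. Guess the values of the bounded constants, and expand bounded quantifiers into conjunctions and disjunctions. Then evaluate bounded equalities and absorb bounded arguments into table names. The result $\theta$ has at most exponential length.

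If there are no wide tables, no quantifier scope in $\theta$ has more than two free variables. Rename variables, and remove sorts, constants and nullary symbols as in Lemma 4. This gives a $\mathrm C^2$ sentence, so Fact A puts invalidity in 2NEXPTIME.

In general, compute $\alpha$ and $\beta$ by Lemma 4, and let $n$ be their total length. Regard all unary symbols as belonging to both vocabularies. Take $M$ from Lemma 5. Guess a map $v$ from colours to $\{0,\dots,M,\infty\}$, and check two conditions.

1. $\alpha$ has a finite model $\mathfrak A$ in which each colour $\kappa$ has exactly $v(\kappa)$ elements if $v(\kappa)$ is finite, and more than $M$ elements otherwise.
2. $\beta$ has a finite model $\mathfrak B$ in which each colour $\kappa$ has exactly $v(\kappa)$ elements if $v(\kappa)$ is finite, and at least one element otherwise.

A finite model of $\alpha\wedge\beta$ satisfies both conditions for a suitable $v$.

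Conversely, suppose both conditions hold. Apply Lemma 5 to $\mathfrak A$, with $\ell$ the size of $\mathfrak B$. The resulting model $\mathfrak A'$ realizes the same colours as $\mathfrak B$, each at least as often. So there is a colour-preserving surjection $h$ from $\mathfrak A'$ onto $\mathfrak B$.

Pull back the non-unary relations of $\beta$ along $h$. This does not affect $\alpha$. Interpret each constant $c$ by the unique element of $U_c$ in $\mathfrak A'$. That element is mapped to $c^{\mathfrak B}$, since $c^{\mathfrak B}$ satisfies $U_c$ and has a preimage. Equality-free sentences are preserved under pullback along surjections, so we obtain a finite model of $\alpha\wedge\beta$.

It remains to bound the time. Condition 1 is the finite satisfiability of a $\mathrm C^2$ sentence of length $2^{O(n)}$, because numbers are written in binary. By Fact A it takes nondeterministic time doubly exponential in $n$.

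For condition 2, apply Lemma 6 with $K$ the set of elements whose colour has finite $v$-value. Then $|K|\le2^nM$. It therefore suffices to guess and check a structure of size triply exponential in $n$. In the counting-free case $M=2^{O(n)}$, and doubly exponential size suffices. As $n$ is at most exponential in the input, invalidity is in 4NEXPTIME and 3NEXPTIME, respectively. No step requires $\Sigma$ to be fixed. ∎

## 5 Lower Bounds

A *tiling system* consists of a finite set of tiles, horizontal and vertical compatibility relations $H$ and $V$, and tiles $t_0,t_1$. A tiling of a square must respect $H$ and $V$ and place $t_0$ at the origin. Given $n$, put $N_1=2^n$ and $N_{j+1}=2^{N_j}$. We use the standard encodings of Turing machines by tilings [1, 3].

**Fact C.** *For each fixed $k\ge1$, it is $k$NEXPTIME-hard to decide, given a tiling system and $n$ in unary, whether the $N_k\times N_k$ square has a tiling. It is undecidable whether some square $\{0,\dots,m\}^2$ has a tiling with $t_1$ at $(m,m)$.*

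Every program has an execution from every state. Hence $\{\theta\}P\{\mathit{false}\}$ is invalid exactly when $\theta$ has a finite model, and it suffices to prove lower bounds for finite satisfiability.

*Proof of Theorem 1(b).* The profile has sorts $F,L_2,L_3$. Its only links are $L_2\sim L_2$ and $L_3\sim L_3$. Its wide shapes are the multisets of size three or four that contain each of $L_2,L_3$ at most once. This profile is separated. For $k=2,3,4$ we encode tilings of the $N_k\times N_k$ square, using nested counters in the style of Stockmeyer [15].

*Registers.* A *$j$-register* $r$ on a sort gives each element $x$ a number $r[x]<N_j$. We construct formulas for the tests
$$r[x]=0,\qquad r[x]=\max,\qquad r[x]=r'[y],\qquad r[x]+1=r'[y].$$
A 2-register is a table $r(x,\bar z)$ with $n$ Boolean columns, which address the $N_1$ bits of $r[x]$. The order on addresses has a quantifier-free definition of polynomial size. So the four tests are $\mathrm{FO}^2_{\mathrm{BD}}$ formulas of polynomial size.

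For $2\le j<k$ we now pass from level $j$ to level $j+1$. We place 3-registers only on $F$ and $L_3$, and 4-registers only on $F$. At these two levels, each comparison involves at least one variable of sort $F$.

Give $L_j$ a $j$-register $\mathit{ad}$, and give $F$ an auxiliary $j$-register $\mathit{aux}$. Let $p,q$ range over $L_j$ and $f$ over $F$. For a formula $\varphi(\bar x,q)$ with $|\bar x|\le2$, take a table $J$ of the matching shape and define
$$\mathsf{Next}_p\,\varphi\ :=\ \exists f\Big(J(\bar x,p,f)\wedge \mathit{ad}[p]+1=\mathit{aux}[f]\wedge\exists q\big(J(\bar x,q,f)\wedge\mathit{ad}[q]=\mathit{aux}[f]\wedge\varphi(\bar x,q)\big)\Big).$$
This formula implies that $\varphi(\bar x,q)$ holds for some $q$ with $\mathit{ad}[q]=\mathit{ad}[p]+1$. The converse holds when $J$ contains all tuples and $\mathit{aux}$ takes all values. The detour through $f$ avoids a wide table with two $L_j$ columns.

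*Making $\mathit{ad}$ a bijection onto $\{0,\dots,N_j-1\}$.* The axioms
$$\exists p\ \mathit{ad}[p]=0,\qquad\forall p\,(\mathit{ad}[p]\ne\max\to\mathsf{Next}_p\,\mathit{true})$$
make it surjective. For $j=2$ we add $\forall p,q\,(\mathit{ad}[p]=\mathit{ad}[q]\to p=q)$.

For $j=3$ that comparison is unavailable, so we bound the size of $L_3$ by counting. Take a constant $e$, a 2-register $\mathit{dep}$ and a binary table $\mathit{Par}$, all on $L_3$. Require
$$\exists^{\le1}p\,(p\ne e\wedge\mathit{dep}[p]=0),\qquad\forall q\,\exists^{\le2}p\ \mathit{Par}(p,q),$$
$$\forall p\,\big(p\ne e\wedge\mathit{dep}[p]\ne0\to\exists q\,(q\ne e\wedge\mathit{Par}(p,q)\wedge\mathit{dep}[q]+1=\mathit{dep}[p])\big).$$
Apart from $e$, at most $2^i$ elements have depth $i$. Thus $|L_3|\le1+\sum_{i<N_2}2^i=N_3$, and the surjection $\mathit{ad}$ is a bijection.

*Registers of level $j+1$.* Such a register is a table $r(x,p)$ that stores bit number $\mathit{ad}[p]$ of $r[x]$. The tests for $0$ and $\max$ use the pair rule. For each pair of sorts to be compared, take a table $G(x,y,p)$ and require
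$$\forall x,y\,\exists p\,(G(x,y,p)\wedge\mathit{ad}[p]=0),$$
$$\forall x,y,p\,\big(G(x,y,p)\wedge\mathit{ad}[p]\ne\max\to\mathsf{Next}_p\,G(x,y,q)\big).$$
Since $\mathit{ad}$ is a bijection, $G$ contains all triples.

For each register take a carry table $C_r(x,p)$. Require $C_r(x,p)$ when $\mathit{ad}[p]=0$. When $\mathit{ad}[p]\ne\max$, require $\mathsf{Next}_p\,C_r(x,q)$ if $C_r(x,p)\wedge r(x,p)$ holds, and $\mathsf{Next}_p\,\neg C_r(x,q)$ if it does not. By induction on $\mathit{ad}[p]$, the atom $C_r(x,p)$ says that all lower bits of $r[x]$ are 1. Equality and successor are then expressed by
$$\forall p\,\big(G(x,y,p)\to(r'(y,p)\leftrightarrow r(x,p))\big),$$
$$r[x]\ne\max\ \wedge\ \forall p\,\big(G(x,y,p)\to(r'(y,p)\leftrightarrow (r(x,p)\oplus C_r(x,p)))\big).$$
All the tables used are narrow or have a permitted shape.

*The grid.* Give $F$ two $k$-registers as coordinates, and a unary table for each tile. Using the pair rule and the tests, require the following.

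- Every element has exactly one tile, and elements with equal coordinates have the same tile.
- Some element has coordinates $(0,0)$ and tile $t_0$.
- Every element has a neighbour in each direction in which its coordinate is not maximal.
- Neighbours respect $H$ and $V$.

A model realizes all coordinate pairs and so defines a tiling. Conversely, given a tiling, let $F$ be the square and let $L_j=\{0,\dots,N_j-1\}$ with $\mathit{ad}[p]=p$. Let each auxiliary register take all its values, let the tables $G$ and $J$ contain all tuples, and interpret the carries as intended. On $L_3$, put $e=0$, give $p\ge1$ depth $\lfloor\log_2p\rfloor$, and give $p\ge2$ the parent $\lfloor p/2\rfloor$. All axioms hold.

The sentence has polynomial size, since the number of levels is fixed. For $k=3$ it is counting-free. For $k=2$ it is an $\mathrm{FO}^2_{\mathrm{BD}}$ sentence over one unbounded sort, the Boolean domain and narrow tables. Fact C gives the three lower bounds. ∎

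## 6 Undecidability

Suppose $\Sigma$ is not separated. Fix a shape in $\mathcal W$, two positions in it with linked sorts, and any third position.

### 6.1 From triangle sentences to Hoare triples

A **triangle sentence** uses only narrow tables and no bounded domains. It is built by the rules of Section 3.2 and one further rule: an unguarded $\exists w\,\varphi(u,v,w)$ is allowed if $u,v,w$ have the sorts of the three chosen positions, in some order. Such subformulas must occur positively and outside counting quantifiers.

**Lemma 7.** *Finite satisfiability of triangle sentences reduces to invalidity of triples of the form described in Theorem 1(c). The reduction introduces no counting.*

*Proof.* Take an innermost subformula $\exists w\,\varphi(u,v,w)$ of the new kind. Its body is a Boolean combination of two-variable formulas. Name each of these by a fresh narrow table, using a dummy argument if it has no free variable, and add the defining equivalences. Let $\varphi'$ be the resulting combination of atoms.

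Replace the subformula by a fresh atom $R(u,v)$, and record the requirement $\forall u,v\,(R(u,v)\to\exists w\,\varphi')$. By positivity this preserves finite satisfiability. Repeating the step leaves a two-variable sentence $\chi$ and requirements $(R_i,\varphi_i')$.

Let $T$ be a table of the chosen shape. For each $i$, the program executes
$$O_i=\mathtt{SELECT}\ u,v\ \mathtt{FROM}\ T\ \mathtt{WHERE}\ \varphi_i'.$$
Here $u,v,w$ denote the corresponding columns of $T$, and the atoms of $\varphi_i'$ are written as `IN` tests. The precondition is $\chi$. The postcondition is $\neg\bigwedge_i\forall u,v\,(R_i(u,v)\to O_i(u,v))$.

The initial state of a violating execution satisfies $\chi$ and all the requirements. Conversely, a finite model of $\chi$ and the requirements gives a violating execution when $T$ contains all tuples. ∎

We now encode the undecidable problem of Fact C. We treat the sorts $A,B,C$ below as formally distinct, and a table name used with several sorts stands for several tables. This is harmless if the third position repeats a sort. A model with coinciding sorts yields one with distinct sorts by taking copies. In the other direction, the sorts of our intended models all have the same size and can be identified.

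### 6.2 Two different linked sorts

Let the three sorts be $A,B,C$, with $A\sim B$. The variables $u,v$ and their primed versions range over $A$ or $B$, and $c$ ranges over $C$. Take constants $0_A,\omega_A,0_B,\omega_B$ and an edge relation $E\subseteq(A\times B)\cup(B\times A)$. Write $v\ne\omega$ for the comparison with the constant of the sort of $v$. Define
$$\nabla_v\,\varphi\ :=\ \exists v'\big(E(v,v')\wedge\exists v''(E(v',v'')\wedge\varphi(c,v''))\big).$$
The axioms are as follows, with free variables universally quantified.

1. $E(0_A,0_B)$ and $E(\omega_A,\omega_B)$ hold. The element $0_A$ has in-degree zero, and $\omega_B$ has out-degree zero. All other in-degrees and out-degrees in $A\cup B$ are exactly one.
2. $\exists c\,P(c,v)$, and $\neg(P(c,v)\wedge L(c,v))$, and
$$v\ne\omega\wedge(P(c,v)\vee L(c,v))\to\nabla_v\,L(c,v'').$$
3. Each pair in $A\times B$ satisfies exactly one $\mathit{Tile}_t$. The pairs $(0_A,0_B)$ and $(\omega_A,\omega_B)$ have tiles $t_0$ and $t_1$. For $v\in A$, $u\in B$ and each $t$,
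$$v\ne\omega\wedge\mathit{Tile}_t(v,u)\to\exists c\Big(P(c,u)\wedge\nabla_v\,\exists u'\big(P(c,u')\wedge\textstyle\bigvee_{(t,t')\in H}\mathit{Tile}_{t'}(v'',u')\big)\Big).$$
The same holds for $V$, with $v\in B$, $u\in A$ and the arguments of the tile tables swapped.

This is a triangle sentence. A tiling of $\{0,\dots,m\}^2$ gives a model in which each sort is a copy of $\{0,\dots,m\}$. Let $E$ be the path $a_0,b_0,\dots,a_m,b_m$, and let $P(c,v)$ and $L(c,v)$ mean $c=v$ and $c<v$ as numbers.

Conversely, consider a finite model. By axiom 1, $E$ consists of one such path and possibly some cycles of even length. If $v$ lies on a cycle, choose $c$ with $P(c,v)$. Axiom 2 propagates $L(c,\cdot)$ around the cycle and back to $v$, a contradiction. So there are no cycles. The same propagation shows that each $c$ is $P$-related to at most one element of each sort. Hence $u'=u$ in axiom 3, and the tiles of the pairs $(a_i,b_j)$ form the required tiling.

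### 6.3 A repeated sort with equality

Now let the three sorts be $A,A,B$, with $A\sim A$. We use no counting. We adapt Goldfarb's method [6], in which elements coding pairs of numbers make the numbers unique one after another. In our setting every quantified triple must contain exactly one element of $B$. We achieve this by keeping codes of pairs in both sorts and alternating between them.

The variables $a,v,w,y,y',z$ have sort $A$, and $b$ has sort $B$. The variables $u,x,x'$ may have either sort. On $A$ we have constants $0,\omega$, a unary table $\mathit{Num}$ and a successor table $S$. For $i=1,2$, the atom $P_i(x,v)$ is intended to say that $v$ is the $i$-th component of the pair coded by $x$.

For $x,x'$ of different sorts, define
$$\begin{aligned}
\mathit{same}_i(x,x')&:=\exists v\,(P_i(x,v)\wedge P_i(x',v)),\\
\mathit{same}(x,x')&:=\mathit{same}_1(x,x')\wedge\mathit{same}_2(x,x'),\\
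P_i^+(b,y)&:=\exists v\,(P_i(b,v)\wedge S(v,y)),\\
P_i^+(a,y)&:=\exists b\,(\mathit{same}_i(a,b)\wedge P_i^+(b,y)),\\
\mathit{next}(x,x')&:=\mathit{same}_2(x,x')\wedge\exists y\,(P_1^+(x,y)\wedge P_1(x',y)),\\
\mathit{diag}(x)&:=\exists v\,(P_1(x,v)\wedge P_2(x,v)).
\end{aligned}$$
For a table $Q(u,x)$ with $u,x$ of different sorts, and with $x'$ now of the sort of $x$, define
$$\mathit{step}_Q(u,x):=\begin{cases}\exists a\,\big(\mathit{next}(x,a)\wedge\exists x'(\mathit{same}(a,x')\wedge Q(u,x'))\big)&\text{if }x\text{ has sort }B,\\[2pt] \exists x'\big(Q(u,x')\wedge\exists b\,(\mathit{next}(x,b)\wedge\mathit{same}(b,x'))\big)&\text{if }x\text{ has sort }A.\end{cases}$$

The axioms are as follows, again with free variables universally quantified.

**(A1)** $\mathit{Num}(0)$, and $\neg S(w,0)$, and $\mathit{Num}(w)\wedge w\ne\omega\to\exists y\,(\mathit{Num}(y)\wedge S(w,y))$.

**(A2)** $P_i(x,0)\wedge P_i(x,w)\to w=0$.

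**(A3)** $\mathit{Num}(y)\wedge y\ne0\wedge y\ne y'\to\exists b\,\big(P_1^+(b,y)\wedge\exists v\,(P_1(b,v)\wedge\neg S(v,y'))\big)$.

**(A4)** This axiom has five instances, each for a relation $F(u,w)$ and with its own table $Q$. In the first, $F(u,w)$ is $S(w,u)$, $D_i$ is $P_i$, and the bracketed condition is omitted. In the other four, $F$ is $P_1$ or $P_2$ with $u$ of either sort, and $D_i$ is $P_i^+$. The variable $x$ has the sort opposite to that of $u$.
$$F(u,w)\,[\wedge\ w\ne0]\ \to\ \exists x\,\big(Q(u,x)\wedge P_1(x,0)\wedge D_2(x,w)\big),$$
$$Q(u,x)\wedge\neg P_1(x,\omega)\ \to\ \mathit{step}_Q(u,x)\wedge\exists z\,\big(D_1(x,z)\wedge(F(u,z)\to\mathit{diag}(x))\big).$$

**(A5)** Each pair in $A^2$ satisfies exactly one $\mathit{Tile}_t$. The pairs $(0,0)$ and $(\omega,\omega)$ have tiles $t_0$ and $t_1$. For each $t$, the condition $\mathit{Num}(w)\wedge\mathit{Num}(y)\wedge w\ne\omega\wedge\mathit{Tile}_t(w,y)$ implies
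$$\exists b\,\Big(P_1(b,w)\wedge\exists z\,\big(P_1^+(b,z)\wedge\textstyle\bigvee_{(t,t')\in H}\mathit{Tile}_{t'}(z,y)\big)\Big).$$
The same holds for $V$, with the arguments of the tile tables swapped.

Every quantifier whose scope has three free variables is existential and positive, and these variables have sorts $A,A,B$. So the axioms form a counting-free triangle sentence.

**Lemma 8.** *(A1)–(A5) have a finite model if and only if some square $\{0,\dots,m\}^2$ has a tiling with $t_1$ at $(m,m)$.*

*Proof.* Given a tiling, let $A$ and $B$ be copies of the square. Identify the number $i$ with $(i,0)\in A$, and put $\omega=m$. Interpret $\mathit{Num}$, $S$ and $P_i$ as intended. Tile the pairs of numbers by the given tiling and the other pairs arbitrarily. Then $P_i^+(x,y)$ says that the number $y$ is the successor of the $i$-th component of $x$. Axioms (A1)–(A3) and (A5) hold directly.

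In (A4), let $Q(u,x)$ hold if $F(u,w)\wedge D_2(x,w)$ holds for some $w$. This gives the first implication. The value of $Q(u,x)$ does not depend on the first component of $x$, which gives the required step. Finally, each $F(u,\cdot)$ has at most one value. So $Q(u,x)$, $D_1(x,z)$ and $F(u,z)$ together force the two components of $x$ to be equal.

For the converse, take a finite model. Put $e_0=0$. As long as $e_n\ne\omega$, use (A1) to choose $e_{n+1}$ in $\mathit{Num}$ with $S(e_n,e_{n+1})$. We prove the following statements by induction, the first whenever $e_n$ is defined and the others whenever also $e_n\neq\omega$.

- $(\mathrm E_n)$ If $P_i(x,e_n)$ and $P_i(x,w)$, then $w=e_n$.
- $(\mathrm L_n)$ If $S(e_n,u)$ and $S(w,u)$, then $w=e_n$.
- $(\mathrm R_n)$ If $S(e_n,y)$, then $y=e_{n+1}$.

Statement $(\mathrm E_0)$ is (A2). By the definitions, $(\mathrm E_k)$ has two consequences:

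- (i) if $\mathit{same}_i(x,x')$, then $P_i(x,e_k)\leftrightarrow P_i(x',e_k)$;
- (ii) if $P_i(x,e_k)$ and $P_i^+(x,y)$, then $S(e_k,y)$.

Assume $e_n\ne\omega$, together with $(\mathrm E_k)$ for $k\le n$ and $(\mathrm R_k)$ for $k<n$.

*Claim.* In any instance of (A4), suppose $Q(u,x_0)$ and $P_1(x_0,0)$. Then there are $x_n$ and $z$ with $P_1(x_n,e_n)$ and $D_1(x_n,z)$ such that $F(u,z)$ implies $P_2(x_0,e_n)$.

To prove the claim, suppose we have $x_k$ with $Q(u,x_k)$ and $P_1(x_k,e_k)$, where $k\le n$. By $(\mathrm E_k)$ we have $\neg P_1(x_k,\omega)$, so the second implication of (A4) applies.

If $k<n$, the step gives $x_{k+1}$ with $Q(u,x_{k+1})$. By (ii), $(\mathrm R_k)$ and (i), it satisfies $P_1(x_{k+1},e_{k+1})$. By (i) for $e_n$, we also have $P_2(x_k,e_n)\leftrightarrow P_2(x_{k+1},e_n)$.

At $k=n$ the axiom supplies $z$. If $F(u,z)$ holds, then $\mathit{diag}(x_n)$ and $(\mathrm E_n)$ give $P_2(x_n,e_n)$. The equivalences just obtained then give $P_2(x_0,e_n)$. This proves the claim.

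*Proof of $(\mathrm L_n)$.* Use the first instance of (A4), and suppose $F(u,e_n)$ and $F(u,w)$. Its first implication gives an $x_0$ as in the claim with $P_2(x_0,w)$. The element $z$ of the claim equals $e_n$ by $(\mathrm E_n)$. Hence $P_2(x_0,e_n)$, and so $w=e_n$.

*Proof of $(\mathrm R_n)$.* Suppose $S(e_n,y')$ with $y'\ne e_{n+1}$. By (A1), $e_{n+1}\ne0$, so (A3) applies to $y=e_{n+1}$ and $y'$ and gives an element $b$. By $(\mathrm L_n)$ we have $P_1(b,e_n)$. By $(\mathrm E_n)$ the element $v$ in (A3) is $e_n$. Thus $\neg S(e_n,y')$, a contradiction.

*Proof of $(\mathrm E_{n+1})$.* Let $F=P_i$, and suppose $F(u,e_{n+1})$ and $F(u,w)$. Since $e_{n+1}\ne0$, (A2) gives $w\ne0$. So (A4) gives an $x_0$ as in the claim with $P_2^+(x_0,w)$. The element $z$ of the claim equals $e_{n+1}$, by (ii) and $(\mathrm R_n)$. Hence $P_2(x_0,e_n)$. Applying (ii) and $(\mathrm R_n)$ again gives $w=e_{n+1}$.

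This completes the induction. Since $0$ has no predecessor, the statements $(\mathrm L_n)$ imply that the $e_n$ are pairwise distinct. The model is finite, so $e_m=\omega$ for some $m$. If $w=e_i$ with $i<m$ in (A5), then $z=e_{i+1}$ by (ii) and $(\mathrm R_i)$. The tiles of the pairs $(e_i,e_j)$ therefore form the required tiling. ∎

Sections 6.2 and 6.3 cover every profile that is not separated. With Lemma 7 and Fact C they prove Theorem 1(c).

## 7 Discussion

**Related work.** The closest result is the main theorem of Itzhaky et al. [10]. It is contained in the one-sorted, counting-free case of Theorem 1(a) without wide tables.

Two extensions of that theorem follow by using a stronger known logic. One can add counting over narrow tables using $\mathrm C^2$ [14]. Alternatively, one can admit wide tables using the triguarded fragment of Kieroński, Rudolph and Šimkus [11], at the price of giving up counting and equality between variables. Theorem 1 contains both extensions and determines when they can be used together.

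Without sorts, the combination is known to be undecidable. This was shown for equality by Goldfarb [6], see also [11], and for functional relations in guarded logic by Grädel [7]. Section 6 sharpens these results to every offending shape. In particular, Goldfarb's argument can be carried out with only two columns of the sort that carries equality.

Combining decision procedures through the sizes of shared sets is an established method. Wies, Piskac and Kuncak [17] apply it to $\mathrm C^2$, and Tinelli and Zarba [16] exploit theories whose models can be enlarged. Without the explicit threshold, the enlargement of colour sizes in Lemma 5 follows from the semilinearity of $\mathrm C^2$ spectra [12, 17]. Our proof uses the balance equations underlying [14], and applies the Steinitz lemma in the manner of [2]. To our knowledge, the classification and the matching complexity bounds of Theorem 1 are new.

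**Conclusion and future work.** With sorted columns, the limit of two unbounded columns per table can be replaced by an exact condition: a wide table must not have two columns of linked sorts.

The classification concerns loop-free, join-free programs, with narrow auxiliary tables freely available. It treats links as symmetric, so it does not settle what happens when a key is allowed in only one direction between two sorts of a wide table. Our two highest lower bounds use tables with four unbounded columns, and we leave the exact complexity for three columns open. The procedure has not been implemented.

## References

[1] E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem.* Springer, 1997.

[2] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *SODA*, 2018.

[3] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory.* Marcel Dekker, 1997.

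[4] O. Fiuk. Random models and the guarded fragment. arXiv:2601.05247, 2026.

[5] C. Flanagan, J. B. Saxe. Avoiding exponential explosion: generating compact verification conditions. *POPL*, 2001.

[6] W. D. Goldfarb. The unsolvability of the Gödel class with identity. *J. Symbolic Logic* 49, 1984.

[7] E. Grädel. On the restraining power of guards. *J. Symbolic Logic* 64, 1999.

[8] V. S. Grinberg, S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications* 14, 1980.

[9] Y. Gurevich, S. Shelah. Random models and the Gödel case of the decision problem. *J. Symbolic Logic* 48, 1983.

[10] S. Itzhaky, T. Kotek, N. Rinetzky, M. Sagiv, O. Tamir, H. Veith, F. Zuleger. On the automated verification of web applications with embedded SQL. *ICDT*, 2017. arXiv:1610.02101.

[11] E. Kieroński, S. Rudolph, M. Šimkus. The triguarded fragment. arXiv:2608.02013, 2026.

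[12] E. Kopczyński, T. Tan. Regular graphs and the spectra of two-variable logic with counting. *SIAM J. Computing* 44, 2015.

[13] D. Leinders, M. Marx, J. Tyszkiewicz, J. Van den Bussche. The semijoin algebra and the guarded fragment. *J. Logic, Language and Information* 14, 2005.

[14] I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *J. Logic, Language and Information* 14, 2005.

[15] L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic.* PhD thesis, MIT, 1974.

[16] C. Tinelli, C. G. Zarba. Combining nonstably infinite theories. *J. Automated Reasoning* 34, 2005.

[17] T. Wies, R. Piskac, V. Kuncak. Combining theories with shared set operations. *FroCoS*, 2009.
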